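\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ens}{\mathrm{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\sloppy

\title{Minimum Cutsize of Balanced Multiway Partitions and Maximum Parallel Degree for Random LDPC Codes of Column Weight Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-density parity-check (LDPC) code can be encoded by $K$ processors through block-diagonalization only if its hypergraph has a balanced $K$-way partition of small cutsize. Nozaki bounded this cutsize for $K=2$ by a first moment calculation. This paper treats large $K$ for the regular ensemble with $m$ rows, $n$ columns, column weight two and fixed row weight $\delta\ge3$, under any fixed positive imbalance ratio. If $K\to\infty$ and $K=o(m/\ln m)$, the minimum cutsize is $n-m-(c_\delta+o(1))m/\ln K$ with high probability, where $c_\delta=\frac{\delta}{2}\ln(\delta-1)-\frac{\delta-2}{2}\ln(\delta+1)$. With random nonzero entries from any non-binary finite field, the maximum parallel degree is $(c_\delta+o(1))m/\ln m$ with high probability. This asymptotically equals the largest value that Nozaki's necessary condition allows.
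\end{abstract}

\section{Introduction}
Let a low-density parity-check (LDPC) code have the $m\times n$ parity check matrix $(\mathbf H_P\ \mathbf H_I)$. Encoding a message $\mathbf u$ amounts to solving $\mathbf H_P\mathbf p^T=-\mathbf H_I\mathbf u^T$. Nozaki \cite{noz15} proposed to permute rows and columns so that $\mathbf H_P$ consists of $K$ nonsingular diagonal blocks of nearly equal size. The work can then be shared by $K$ processors.

How large can the parallel degree $K$ be? In \cite{noz16}, Nozaki showed that the hypergraph of the code must have a balanced $K$-way partition of cutsize at most $n-m$. He then computed the average number of bipartitions of each cutsize for regular ensembles, which bounds the minimum cutsize from below. This leaves two possible losses. The first moment may underestimate the minimum cutsize, and a small cutsize may not give nonsingular blocks.

This paper determines both losses for large $K$, column weight two, fixed row weight $\delta\ge3$ and a fixed positive imbalance ratio. Column weight two is a standard choice for non-binary codes \cite{pfd}; for larger column weights the parallel degree of the regular ensemble stays bounded (Remark~\ref{rem:scope}). Put
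\begin{equation}
c_\delta:=\frac{\delta}{2}\ln(\delta-1)-\frac{\delta-2}{2}\ln(\delta+1).
\end{equation}
We prove that the following statements hold with high probability.
\begin{itemize}
\item If $K\to\infty$, however slowly, and $K=o(m/\ln m)$, the minimum cutsize is $n-m-(c_\delta+o(1))m/\ln K$ (Theorem~\ref{thm:cut}). For $\delta=3$ the constant is $0.3466$, whereas the first moment of the number of partitions gives $0.9548$.
\item With random nonzero entries from a non-binary field, the maximum parallel degree is $(c_\delta+o(1))m/\ln m$. So is the largest $K$ that satisfies the cutsize condition (Theorem~\ref{thm:enc}). Hence no other necessary condition can improve the resulting bound on $K$ by a constant factor.
\end{itemize}
Both are existence results. We do not give an efficient algorithm that finds the partitions.

Among related works, Dembo, Montanari and Sen \cite{dms} and Sen \cite{sen} evaluated extremal cuts as the degree grows, and Lichev and Mitsche \cite{lm} refined the first moment bound for bisections of cubic graphs. For fixed degree and large $K$, cutting a spanning tree gives cutsize at most $n-m+o(m/\ln K)$, and the sparsity of small sets gives at least $n-m-O(m/\ln K)$; see \cite{jt,kw} for such estimates. We know of no earlier determination of the second-order term.

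The closest work to Theorem~\ref{thm:enc} is by Kahn, Lubetzky and Wormald \cite{klw}. They found the threshold length, about $4.82\log_2m$, for a factor of equal cycles in a random cubic graph, and noted that their proof extends to every fixed degree. Even if all these cycles were nonsingular, such a factor would give $0.1438\,m/\ln m$ blocks for $\delta=3$, against the optimal $0.3466\,m/\ln m$. We borrow their view of the intersection of two cycle systems as a renewal problem. The constant $c_\delta$ is known as the growth rate of the number of cycles in a random regular graph \cite{garmo,mm}. We also use planting \cite{aco} and Frieze's idea of combining a weak second moment bound with concentration \cite{frieze}.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:low} bounds the cutsize from below. Section~\ref{sec:mom} proves a second moment bound on which both constructions rest. Sections~\ref{sec:cut} and~\ref{sec:enc} determine the minimum cutsize and the maximum parallel degree, and Section~\ref{sec:conc} lists what remains open.

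\section{Preliminaries}\label{sec:pre}
Throughout, $\delta\ge3$, $\epsilon>0$ and a prime power $q\ge3$ are fixed, and $m\to\infty$ with $n=\delta m/2$ an integer. ``With high probability'' (w.h.p.) means with probability tending to one. We write $(m)_j=m!/(m-j)!$, $P=\binom\delta2$, $D=\delta-2$ and $\psi(t)=t\ln t$.

\subsection{Ensemble and Parallel Encodability}
In the ensemble $\ens(n,2,\delta)$ of \cite{noz16}, the hypergraph is a multigraph $G$. Its vertex set $V$ is the set of $m$ rows. Each vertex has $\delta$ numbered sockets, and the edges form a uniformly random pairing of all sockets. Each socket carries an independent uniform label from $\mathbb F_q\setminus\{0\}$. The column of an edge is the sum, over its two sockets, of the label times the unit vector of the vertex.

A partition of $V$ into $K$ nonempty parts is \emph{$\epsilon$-balanced} if no part has more than $(1+\epsilon)m/K$ vertices. Its \emph{cutsize} is the number of edges between different parts. Let $\cut_\epsilon(K)$ be the minimum cutsize of such a partition. It does not depend on the labels.

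\begin{definition}[\cite{noz16}]
The code is \emph{$K$ parallel encodable} if, after permuting rows and columns, its first $m$ columns form a block diagonal matrix with $K$ nonsingular blocks, each of order at most $(1+\epsilon)m/K$.
\end{definition}

These $m$ columns are uncut edges. This gives the necessary condition of \cite[Proposition 1]{noz16}:
\begin{equation}\label{eq:nec}
\cut_\epsilon(K)\le n-m.
\end{equation}

A cycle is \emph{nonsingular} if the square submatrix on its vertices and edges is nonsingular. The determinant is a signed sum of two products of labels, and each label of the cycle occurs in exactly one of them. So, given all its labels but one, a cycle is nonsingular with probability $\omega=(q-2)/(q-1)\ge1/2$.

\subsection{Growth Rate of Cycles}
Any $j$ disjoint pairs of sockets belong to $G$ with probability $\pi_j=\prod_{i=1}^j(\delta m-2i+1)^{-1}=m^{O(1)}2^{-j}(n-j)!/n!$. By Stirling's formula, uniformly for $0\le L\le m$,
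\begin{gather}
(m)_L(2P)^L\pi_L=m^{O(1)}e^{m\,s(L/m)},\label{eq:first}\\
s(\rho):=\rho\ln P-\psi(1-\rho)+\psi(\delta/2-\rho)-\psi(\delta/2).\notag
\end{gather}
We have $s'(\rho)=\ln\frac{P(1-\rho)}{\delta/2-\rho}$. Thus $s$ is strictly concave, $s(0)=0$ and $s'(0)=\ln(\delta-1)$. Its maximum is $s(\rho^*)=c_\delta$, attained at $\rho^*=\delta/(\delta+1)$.

\subsection{Switchings and Change of Measure}
A \emph{switching} pairs the four sockets of two edges in another way. A function $f$ of the labeled pairing is \emph{$c$-Lipschitz} if a switching or a change of one label alters it by at most $c$. At most one switching turns a uniform pairing containing given pairs into a uniform pairing containing one further given pair. Hence prescribing one more pair changes the conditional mean of $f$ by at most $c$.

Call $f$ \emph{$v$-subgaussian} if $\E e^{t(f-\E f)}\le e^{vt^2/2}$ for all real $t$. By the Azuma--Hoeffding argument, a $c$-Lipschitz function is $3nc^2$-subgaussian (cf.\ \cite{wormald}). Likewise, a function of at most $m$ independent variables, each of which affects it by at most one, is $m$-subgaussian. The next inequality is standard \cite{bg}.

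\begin{lemma}\label{lem:transfer}
If $f$ is $v$-subgaussian, $W\ge0$ and $\E W=1$, then $|\E[Wf]-\E f|\le\sqrt{2v\ln\E W^2}$.
\end{lemma}
\begin{IEEEproof}
Apply Jensen's inequality twice under the law with density $W$. This gives
$t\,\E[W(f-\E f)]\le\ln\E e^{t(f-\E f)}+\E[W\ln W]\le vt^2/2+\ln\E W^2$.
Now optimize over $t$ of either sign.
\end{IEEEproof}

\section{Lower Bound on the Cutsize}\label{sec:low}
The \emph{cycle rank} of a graph is its number of edges, minus its number of vertices, plus its number of components. Many partitions differ only in how trees are attached to the cycles of the uncut edges. We improve the first moment bound by leaving these trees out of the count.

\begin{proposition}\label{prop:low}
Let $\eta>0$ be fixed, and let $B\ge1$ satisfy $m/B\to\infty$. W.h.p., for every $K$, every partition of $V$ into $K$ nonempty parts of size at most $B$ has cutsize greater than
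\[
n-m+K-\frac{(c_\delta+\eta)m}{\ln(m/B)}.
\]
\end{proposition}
\begin{IEEEproof}
Put $\mu=\lceil(c_\delta+\eta)m/\ln(m/B)\rceil=o(m)$. The uncut edges form a spanning subgraph with at least $K$ components, each of size at most $B$. It suffices to show that its cycle rank is below $\mu$. Otherwise we can delete edges and vertices to obtain a subgraph $F$ of cycle rank exactly $\mu$ and minimum degree at least two. Say that $F$ has $v$ vertices and $j\le\mu$ components, and hence $v+\mu-j$ edges.

Order the components in any of $j!$ ways, and number the vertices by depth-first search. Assign each of the $\mu$ edges outside the search forest to its later endpoint. For each vertex, record whether it is a root, its number of children and its number of assigned edges. Every leaf has an assigned edge. So there are at most $\mu$ leaves, and at most $\mu$ vertices with several children. Thus all but $4\mu$ vertices are non-roots with one child and no assigned edge, and there are $e^{o(m)}$ lists of records. The list determines the forest. Each assigned edge then has at most $B$ possible other endpoints. In total there are at most $e^{o(m)}B^\mu$ numbered graphs.

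Each of them can be mapped to vertices and sockets in at most $(m)_v(2P)^v\delta^{2\mu}$ ways. Also $\pi_{v+\mu-j}\le\pi_v(2/m)^{\mu-j}$ and $m^j/j!=e^{o(m)}$. By \eqref{eq:first}, the expected number of subgraphs $F$ is at most
\[
\sum_{v,j}\frac{e^{o(m)}B^\mu}{j!}\,e^{m\,s(v/m)}\,m^{j-\mu}
\le e^{c_\delta m+o(m)}(B/m)^\mu\le e^{-\eta m+o(m)}.
\]
\end{IEEEproof}

\section{Second Moment for Cycles of Equal Length}\label{sec:mom}
Take $J$ disjoint cycles of length $\ell$ on $L=J\ell$ numbered nodes. A \emph{placement} maps the nodes injectively to $V$, and maps the two half-edges at each node to distinct sockets of its image. It is \emph{present} if its $L$ pairs belong to $G$ and its $J$ cycles are nonsingular. Let $Z$ count the present placements. Then $\E Z=m^{O(1)}\omega^Je^{m\,s(L/m)}$.

The \emph{planted} law has density $Z/\E Z$. It is obtained by choosing a placement uniformly and conditioning on its presence. We denote its expectation by $\E^{\rm pl}$.

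\begin{proposition}\label{prop:mom}
Suppose that $L/m\to\rho^*$ and $\limsup J\ln m/m<c_\delta$. There is $c>0$ such that $\E Z^2\le(\E Z)^2\exp(m^{1-c})$ for large $m$. Consequently, by Lemma~\ref{lem:transfer}, every $O(\ln m)$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:transfer}
|\E^{\rm pl}f-\E f|=O(m^{1-c/3}).
\end{equation}
\end{proposition}

The proof needs two lemmas.

\subsection{The Overlap Exponent}
Fix $\rho\in(0,1)$ and $\tau>0$. For $x,z,k,w\ge0$, put
\[
a=\rho-x-z-2k-w,\quad v_0=1-\rho-x,\quad e_1=x+z+k,\quad e_2=w+k,\quad e_0=\delta/2-\rho-e_1.
\]
On the polytope where $a,v_0\ge0$, define
\begin{align*}
\Phi={}&\psi(e_0)+2\psi(e_1)+\psi(e_2)-\psi(\delta/2)-\psi(v_0)-2\psi(x)-\psi(z)-2\psi(k)-\psi(w)\\
&+(\rho+x)\ln P+2k\ln D+z\ln\tbinom D2+\tau a.
\end{align*}
For $\delta=3$ we set $z=0$ and omit the terms and equations that belong to $z$. Direct substitution gives
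\begin{equation}\label{eq:sockets}
2e_0=\delta v_0+D(a+w+2x)+2(D-1)k+(D-2)z.
\end{equation}
Since $v_0+x=1-\rho>0$, we always have $e_0>0$.

\begin{lemma}\label{lem:phi}
If $\tau\rho<s(\rho)$, the maximum of $\Phi$ is $2s(\rho)$. It is attained only at the \emph{center}
\[
(x^\circ,z^\circ,k^\circ,w^\circ)=\Bigl(\rho(1-\rho),\ \tbinom D2\rho^2/P,\ D\rho^2/P,\ \rho^2/P\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
At the center, $a=0$ and $\Phi=2s(\rho)$. If $e_1=0$, then $\Phi=s(\rho)+\tau a<2s(\rho)$. So a maximizer has $e_1>0$.

Suppose that one of $x,z,k,w,v_0$ vanishes at a maximizer. Move a fraction $t$ of the way to the center. Then $\Phi$ changes by $Ct\ln(1/t)+O(t)$. Here $C$ is the sum of those of $2x^\circ,z^\circ,2k^\circ,w^\circ,v_0^\circ$ whose variable vanishes, reduced by $w^\circ+k^\circ$ if $e_2=0$. As $e_2=0$ forces $k=w=0$, we get $C>0$, a contradiction.

Hence only the constraint $a\ge0$ can be active. The Lagrange conditions give a number $g$, equal to $e^\tau$ if $a>0$, such that
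\[
\frac{Pe_1^2v_0}{e_0x^2}=\frac{\binom D2e_1^2}{e_0z}=\frac{e_2}{w}=g,\qquad\frac{D^2e_1^2e_2}{e_0k^2}=g^2.
\]
With $u=e_1^2/(ge_0)$ and $r=\sqrt{w/u}$, these become
\begin{equation}\label{eq:stat}
x^2=Puv_0,\quad z=\tbinom D2u,\quad k=Dru,\quad w=r^2u,\quad g=1+D/r.
\end{equation}

Suppose that $a>0$. Concavity of $s$ gives $\tau<\ln(\delta-1)$, so $g<D+1$ and $r\ne1$. The points $t(x,z,k,w)$ are feasible for $t$ near $1$. The second derivative of $\Phi$ along this ray at $t=1$ is
\[
k+z+\frac{e_1^2}{e_0}-\frac{x^2}{v_0}=Du\Bigl(r+\frac1r-2\Bigr)>0.
\]
This is impossible at a maximum.

Therefore $a=0$. Put $\xi=e_1/u=x/u+Dr+\binom D2$. Substituting \eqref{eq:stat} into \eqref{eq:sockets} and factoring, we obtain
\[
(r-1)\Bigl[\frac{2\xi^2}{r+D}+\frac{4x}{u}+(D-1)(r-1)\Bigr]=0.
\]
The bracket is positive. This is clear for $D=1$, and for $D\ge2$ it follows from $2\xi\ge r+D$ and $\xi>D-1$. So $r=1$ and $e_0e_2=e_1^2$. Together with $e_1+e_2=\rho$, this gives $e_2=2\rho^2/\delta$ and $u=\rho^2/P$. The maximizer is the center.
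\end{IEEEproof}

\subsection{Tilings of a Cycle}
A \emph{tiling} of an $\ell$-cycle is a proper subset of its edges. Its \emph{tiles} are the resulting paths, including single nodes. Give a tile with $j$ nodes the weight $y_j\ge0$, where $\sum_{j=1}^\ell y_j\le1$. Let $T(y)$ be the sum, over all tilings, of the product of the tile weights. We need a uniform form of the renewal theorem; compare \cite[Section 2]{klw}.

\begin{lemma}\label{lem:tile}
We have $T(y)\le\ell$. Moreover, for every $\alpha\in(0,1)$ there is $\beta>0$ such that $T(y)\le1+\ell(1+\beta)^{-\ell}$ whenever $y_1\ge\alpha$ and $y_j\le(1-\alpha)^{j-2}$ for all $j\ge2$.
\end{lemma}
\begin{IEEEproof}
By increasing $y_1$ we may assume $\sum_j y_j=1$. Put $y(t)=\sum_jy_jt^j$. Considering the tile that contains a fixed node, we see that $T(y)$ is the coefficient of $t^\ell$ in $ty'(t)/(1-y(t))$. The coefficients of $1/(1-y(t))$ are renewal probabilities, so $T(y)\le\ell$. The same formula shows that $T(y)=\sum_\zeta\zeta^{-\ell}$, summed over the roots of $1-y(t)$ with multiplicity.

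The probability sequences $(y_j)_{j\ge1}$ that obey the stated bounds form a compact set. The function $(1-y(t))/(1-t)=\sum_{i\ge0}t^i\sum_{j>i}y_j$ is jointly continuous in $y$ and $t$ for $|t|\le1+\alpha$. It has no zero with $|t|\le1$: it is positive at $t=1$, and elsewhere $y_1>0$ gives $\operatorname{Re}y(t)<1$. By compactness it has no zero with $|t|\le1+\beta$, for some $\beta=\beta(\alpha)>0$. Thus $1$ is a simple root, and the other roots, fewer than $\ell$ in number, have modulus above $1+\beta$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:mom}}
Choose constants $\tau<c_\delta/\rho^*$ and $c'>0$ with $\tau\ell\ge(1+c')\ln m$ for large $m$. Consider two placements that can be present together. If they share a socket, they share its edge. So their common edges form $i$ whole cycles and $k$ paths. Let $w$ count the interior vertices of these paths. Let $z$ count the common vertices with no common edge, and let $x$ count the vertices of the first placement only. Put $f=x+z$.

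In this proof the variables of $\Phi$ denote counts, that is, $m$ times their earlier values, with $\rho=L/m$. Thus $a=i\ell$, and the union of the placements has $L+x$ vertices and $L+e_1$ edges.

Let $n_j$ be the number of common paths with $j\ge2$ vertices. Let $N(\mathbf n)$ count the tilings of $J-i$ cycles with $f$ single nodes and $n_j$ tiles of each size $j$. Put
\[
\Omega=\sum_{\mathbf n}N(\mathbf n)^2\prod_jn_j!,
\]
summed subject to $\sum n_j=k$ and $\sum(j-2)n_j=w$. The contribution of these pairs to $\E Z^2$ is
\begin{equation}\label{eq:term}
\binom Ji^2i!\,(2\ell)^i\cdot2^k\Omega\cdot\frac{f!^2}{x!^2z!}\cdot\frac{m!}{v_0!}(2P)^{L+x}D^{2k}\bigl(D(D-1)\bigr)^z\cdot\pi_{L+e_1}\,\omega^{2J-i}.
\end{equation}
The first three factors identify the common cycles, the common paths and the remaining common vertices. The fourth maps the union to vertices and sockets. The last is the probability of presence. Here we use that each unshared cycle of the second placement has an edge lying on no other cycle of either placement.

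We now bound $\Omega$. If $k=0$, then $\Omega=1$. Otherwise put $p=w/e_2$, and for each $\mathbf n$ choose
\[
y_1=f/e_1,\qquad y_j=\sqrt{n_j\,k(1-p)p^{j-2}}\big/e_1\quad(j\ge2).
\]
The Cauchy--Schwarz inequality gives $\sum y_j\le1$. Clearly $N(\mathbf n)\le T(y)^{J-i}y_1^{-f}\prod y_j^{-n_j}$, with $0^0=1$. At most $\sqrt{2m}$ of the $n_j$ are nonzero. So there are $m^{O(\sqrt m)}$ sequences $\mathbf n$, and $\prod n_j!/n_j^{n_j}\le m^{O(\sqrt m)}e^{-k}$. If $\bar T\ge1$ bounds all these $T(y)$, then
\[
\Omega\le m^{O(\sqrt m)}\bar T^{2J}e^{-k}\frac{e_1^{2e_1}e_2^{e_2}}{f^{2f}k^{2k}w^w}
\le m^{O(\sqrt m)}\bar T^{2J}\frac{e_1!^2\,e_2!}{f!^2\,k!^2\,w!}.
\]
The last bound also holds for $k=0$. For the common cycles we have
\[
\binom Ji^2i!\,(2\ell/\omega)^i\le\binom Ji(4m)^i\le e^{\tau a}(1+4m^{-c'})^J\le e^{\tau a}\exp(4m^{1-c'}).
\]
By Stirling's formula, \eqref{eq:term} divided by $(\E Z)^2$ is therefore at most
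\[
m^{O(\sqrt m)}\exp(4m^{1-c'})\,\bar T^{2J}\exp\Bigl(m\Bigl[\Phi\bigl(\tfrac xm,\tfrac zm,\tfrac km,\tfrac wm\bigr)-2s(\rho)\Bigr]\Bigr).
\]

By Lemma~\ref{lem:phi}, the square bracket is nonpositive. In a small fixed neighborhood of the center for $\rho^*$, both $y_1$ and $1-p$ are bounded away from zero, and $y_j\le p^{(j-2)/2}$. There Lemma~\ref{lem:tile} gives $\bar T^{2J}\le\exp(2m(1+\beta)^{-\ell})$, and $\ell\ge\tau^{-1}\ln m$. Outside this neighborhood, compactness and $\rho\to\rho^*$ keep the bracket below a negative constant, so $\bar T^{2J}=\ell^{2J}=e^{o(m)}$ suffices. Summing the $m^{O(1)}$ terms proves the proposition. \hfill$\blacksquare$

\section{Typical Minimum Cutsize}\label{sec:cut}
This section shows that Proposition~\ref{prop:low} is sharp.

\begin{theorem}\label{thm:cut}
Fix $\delta\ge3$ and $\epsilon>0$. If $K\to\infty$ and $K=o(m/\ln m)$, then w.h.p.\ in $\ens(n,2,\delta)$,
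\[
\cut_\epsilon(K)=n-m-(c_\delta+o(1))\frac m{\ln K}.
\]
\end{theorem}

Disjoint cycles give a saving of only $O(m/\ln m)$. For smaller $K$, we join many short paths at both ends to a common connected set. The next proposition records what this achieves.

\begin{proposition}\label{prop:excess}
Let $Q\to\infty$ be an integer with $Q\le2m/\ln^{25}m$, and put $\lambda=\ln Q$. Let $\chi$ be the maximum of the number of edges minus the number of vertices, over the subgraphs of $G$ whose components have at most $\lambda^2m/Q$ vertices. Then w.h.p.\ $\chi\ge(c_\delta-o(1))m/\lambda$.
\end{proposition}

Since $\chi$ is $2$-Lipschitz, it suffices to bound $\E\chi$. We take a random system of paths with entropy about $c_\delta m$, and cut it into pieces that each carry information slightly above $\ln Q$. This is enough freedom to make the two ends of almost every piece agree in one of $Q$ colors. The next four subsections carry this out.

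\subsection{A Tilted Ensemble}\label{ssec:tilt}
Fix a partial pairing $S$ consisting of $Q$ disjoint paths, called \emph{spines}, each on $\lceil m/(Q\sqrt\lambda)\rceil$ vertices. Together they have $h=(1+o(1))m/\sqrt\lambda$ vertices. Let $V'$ be the set of the other vertices.

A \emph{path system} $X$ is a partial pairing on $V'$ whose edges form vertex-disjoint paths. Let $j(X)$ be the number of these paths, and give $X$ the weight $\theta^{j(X)}$, where $\theta=\lambda^{-4}$. Deleting an edge multiplies the weight by at least $\theta$. In the \emph{tilted ensemble}, a pair $(G,X)$ with $S\cup X\subseteq G$ is drawn with probability proportional to the weight of $X$. We write $\E^*$ for its expectation.

In a uniform pairing containing $S$, the expected total weight of the systems with $l$ edges and $j\ge1$ paths is
\[
A(l,j)=\frac{(m-h)_{l+j}}{j!}\binom{l-1}{j-1}\Bigl(\frac{\theta\delta^2}2\Bigr)^j(2P)^{l-j}\frac{\pi_{l+h-Q}}{\pi_{h-Q}}.
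\]
The tilted law of $(l,j)$ is proportional to $A(l,j)$, with weight one for the empty system. We have $A(l,j+1)\le(\theta m^2/j^2)A(l,j)$. For $j\le3m/\lambda^2$, \eqref{eq:first} gives $A(l,j)\le e^{m\,s(l/m)+o(m)}$, with equality for $j=1$ and $l=\lfloor\rho^*m\rfloor$. Hence, except with probability $O(1/m)$,
\begin{equation}\label{eq:typ}
j\le3m/\lambda^2,\qquad l=(\rho^*+o(1))m.
\end{equation}

Given $X$, the graph $G$ is uniform among the pairings that contain $S\cup X$. Under \eqref{eq:typ}, we can close $S\cup X$ into one cycle of length $(\rho^*+o(1))m$ by prescribing $j+Q=o(m/\lambda)$ further pairs. This changes the conditional mean of $\chi$ by $o(m/\lambda)$. By symmetry, the new mean is $\E^{\rm pl}\chi$ for $J=1$. So \eqref{eq:transfer} yields
\begin{equation}\label{eq:star}
\E\chi=\E^*\chi+o(m/\lambda).
\end{equation}

From now on we work in the tilted ensemble. Let $G^\circ$ be the set of edges of $G$ inside $V'$, and let $Z^\circ$ be the total weight of its path systems. Given $G^\circ$, the system $X$ has probability $\theta^{j(X)}/Z^\circ\le1/Z^\circ$. The tilted law of $G$ is biased by $Z^\circ$, so Jensen's inequality gives
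\begin{equation}\label{eq:ent}
\Ent(X\mid G^\circ)\ge\E^*\ln Z^\circ\ge\ln\sum_{l,j}A(l,j)\ge(c_\delta-o(1))m,
\end{equation}
where $\Ent$ denotes Shannon entropy in nats.

A vertex of $V'$ is a \emph{terminal} if it is adjacent to a spine. The set of terminals is determined by $G^\circ$.

\subsection{Cutting the Paths into Pieces}
Call the first $\lfloor m/\lambda^{3/2}\rfloor$ vertices of $V'$ \emph{seeds}. We read $X$ by a walk that makes two \emph{runs} from each seed in turn. At each step, the walk leaves its current vertex through the lowest socket that carries an untraversed edge of $X$. If there is none, that step ends the run. The walk depends on $X$ alone. It has at most $2m$ steps, each with at most $\delta+1$ outcomes, and we pad it to $2m$ steps. Let $\mathfrak h_t$ be the history of the first $t$ steps. Deleting an edge of $X$ that has not been traversed by time $t$ does not change $\mathfrak h_t$.

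Every path that contains a seed is traversed completely. Under \eqref{eq:typ}, the paths with at most $\lambda^{7/4}$ vertices contain $o(m)$ edges. By symmetry, a longer path misses all seeds with probability $o(1)$. So the untraversed part of $X$ is a subset of $G^\circ$ of expected size $o(m)$, and its entropy given $G^\circ$ is $o(m)$.

Let the \emph{information} $I_t$ be minus the logarithm of the probability of the outcome of step $t$, given $G^\circ$ and $\mathfrak h_{t-1}$. By \eqref{eq:ent} and the chain rule,
\begin{equation}\label{eq:info}
\E^*\sum_tI_t\ge(c_\delta-o(1))m.
\end{equation}
Also $\E^*I_t^2\le2\E^*e^{I_t}\le2(\delta+1)$.

Put $R=Q\lambda^3$. In each run, a \emph{piece} begins at the first terminal reached after leaving the seed. It ends at the first later terminal at which the information of its steps totals at least $\ln R$. The next piece begins at the terminal after that, and so on. A piece still unfinished at the end of the run is dropped. The pieces are vertex-disjoint. Their number $M$ satisfies $\E^*M=O(m/\lambda)$, because $\E^*\sum_tI_t=O(m)$.

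The terminals divide the runs into \emph{stretches}. Mark the first and last stretch of every run, the last stretch of every piece, and the stretch after every piece. The expected number of marked stretches is $O(m/\lambda)$.

Let $k=\lceil\lambda^{3/4}\rceil$. Given $X$, any $k$ vertices of $V'$ contain no terminal with probability at most $(1-h/(\delta m))^{k/2}=o(1)$; to see this, reveal the partner of one free socket at each of them. So the stretches longer than $2k$ have expected total length $o(m)$. It follows that the marked stretches have $o(m)$ steps in expectation. By the Cauchy--Schwarz inequality, their expected information is $o(m)$.

The unmarked steps of each piece, finished or not, carry information less than $\ln R=(1+o(1))\lambda$. There are only $o(m/\lambda)$ runs. Thus \eqref{eq:info} gives
\begin{equation}\label{eq:pieces}
\E^*M\ge(c_\delta-o(1))m/\lambda.
\end{equation}

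\subsection{The End of a Piece Is Unpredictable}
A piece is \emph{short} if it has at most $\lambda^2$ edges. All but $m/\lambda^2$ pieces are short. Consider a short piece that begins at time $t$ and ends at a vertex $v$. Call it \emph{good} if, given $G^\circ$ and $\mathfrak h_t$, the probability that the current piece is short and ends at $v$ is at most $2/R$.

\begin{lemma}\label{lem:good}
The expected number of short pieces that are not good is $o(m/\lambda)$.
\end{lemma}
\begin{IEEEproof}
Fix $t$. Given $(G,X)$, draw $Y$ from the conditional law of the path system given $G^\circ$ and $\mathfrak h_t$. The triple $(G,X,Y)$ has probability proportional to $\theta^{j(X)+j(Y)}/Z(G,\mathfrak h_t)$. Here $Z(G,\mathfrak h_t)$ is the total weight of the systems in $G$ with history $\mathfrak h_t$.

Let $u$ be the position of the walk at time $t$. Let $\mathcal B_t$ be the event that the current runs of $X$ and $Y$ continue from $u$ along two different paths $P_X$ and $P_Y$, of length at most $\lambda^2$, to a common vertex. Take a triple in $\mathcal B_t$. Since $X$ has no cycle, $P_Y$ has an edge outside $X$. Let $g$ be the last such edge. Choose an edge $g'$ of $G$ outside $S\cup X\cup P_Y$; there are at least $m/3$ choices. Switch $g$ with $g'$ to obtain $G'$, and put $Y'=Y\setminus\{g,g'\}$.

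Neither $g$ nor $g'$ has been traversed by time $t$, so $Y'$ has history $\mathfrak h_t$. Its weight is at least $\theta^2$ times that of $Y$. Deleting the two new edges from the systems of $G'$ shows that $Z(G',\mathfrak h_t)\le4\theta^{-2}Z(G,\mathfrak h_t)$. Hence $(G',X,Y')$ is at least $\theta^4/4$ times as likely as $(G,X,Y)$.

Conversely, suppose that $(G',X,Y')$ is given. One socket of $g$ lies within distance $\lambda^2$ of $u$ along $Y'$, and the other within distance $2\lambda^2$ of $u$ along $X$. These two sockets determine $G$ and $g'$, and leave two choices for $Y$. So there are $O(\lambda^4)$ preimages, and
\[
\Pr(\mathcal B_t)=O(\lambda^4\theta^{-4}/m)=O(\lambda^{20}/m).
\]

Suppose that a short piece of $X$ begins at time $t$ and is not good. Its own route has conditional probability at most $1/R$. The other routes to its end therefore have total probability above $1/R$, so $\Pr(\mathcal B_t\mid G,X)>1/R$. By Markov's inequality, the expected number of such pieces is at most $R\sum_t\Pr(\mathcal B_t)=O(Q\lambda^{23})=o(m/\lambda)$.
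\end{IEEEproof}

\subsection{Matching the Colors}
Condition on $G^\circ$. For a coloring of the terminals with $Q$ colors, let $f$ be the largest number of vertex-disjoint paths in $G^\circ$, each of length between $1$ and $\lambda^2$, whose two ends are terminals of the same color. Recoloring one terminal changes $f$ by at most one.

First let the colors be independent and uniform. The pairs of ends of the good pieces of $X$ form a matching $\mathcal M(X)$ on the terminals. Define a function of the coloring by
\[
W=\E_X\bigl[Q^{|\mathcal M(X)|}\,\mathbb I[\text{every pair of $\mathcal M(X)$ is monochromatic}]\bigr],
\]
where $X$ has its conditional law given $G^\circ$. Averaging over the colors gives $\E W=1$ and $\E[Wf]\ge\E_X|\mathcal M(X)|$. Moreover, $\E W^2=\E_{X,Y}Q^{C}$. Here $Y$ is an independent copy of $X$, and $C$ counts the cycles in the union of $\mathcal M(X)$ and $\mathcal M(Y)$, a common pair being a cycle of length two.

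Fix $X$ and reveal the walk of $Y$. When a piece begins at $u$, the vertex $u$ is an end of an alternating path in the union revealed so far. The piece closes a cycle only if it is good and finishes at the other end of that path. By the definition of goodness, this has conditional probability at most $2/R$. At most $m$ pieces begin, so $\E W^2\le(1+2Q/R)^m\le e^{2m/\lambda^3}$. Lemma~\ref{lem:transfer} now gives
\begin{equation}\label{eq:color}
\E f\ge\E_X|\mathcal M(X)|-2m/\lambda^{3/2}.
\end{equation}

Next, color each terminal by the spine that it reaches through its lowest socket outside $G^\circ$. Given $G^\circ$, these colors are drawn without replacement from an urn of at most $m$ balls in which all colors are equally frequent. A random ordering of the urn can be obtained from independent uniform colors by recoloring randomly chosen surplus entries. The expected number of recolored entries is at most $\sqrt{Qm}=o(m/\lambda)$. So \eqref{eq:pieces}, Lemma~\ref{lem:good} and \eqref{eq:color} give $\E^*f\ge(c_\delta-o(1))m/\lambda$ for these colors too.

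Take the spines and the $f$ paths, and join both ends of each path to the spine of its color. This subgraph has $f-Q$ more edges than vertices. Each component has at most $(h/Q)(1+\delta(\lambda^2+1))\le\lambda^2m/Q$ vertices. Thus $\chi\ge f-Q$, and \eqref{eq:star} proves Proposition~\ref{prop:excess}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:cut}}
The lower bound is Proposition~\ref{prop:low} with $B=(1+\epsilon)m/K$. For the upper bound, it suffices to find a spanning subgraph with at least $m+(c_\delta-o(1))m/\ln K$ edges and components of size $o(m/K)$. Putting each component in turn into a currently smallest part then gives an $\epsilon$-balanced partition.

We use two standard facts. First, $G$ is connected w.h.p.\ \cite{wormald}. Second, for $b\ge1$, any forest in $G$ can be cut into trees of size at most $\delta b$ by deleting at most $m/b$ edges: root it and repeatedly cut off a minimal subtree with at least $b$ vertices. By passing to subsequences, we may treat two ranges separately.

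Suppose that $K\le m/\ln^{32}m$. Apply Proposition~\ref{prop:excess} with $Q=\lceil K\ln^7K\rceil$, so that $\lambda=(1+o(1))\ln K$. Let $F$ attain $\chi$. Attach all other vertices by a forest whose roots are the vertices of $F$, and cut this forest with $b=\lceil\lambda^2\rceil$. The result has at least $m+\chi-m/\lambda^2$ edges. Its components have size $O(\lambda^4m/Q)=O(m/(K\lambda^3))$.

Suppose that $K>m/\ln^{32}m$, so that $\ln K=(1+o(1))\ln m$. The maximum number $\nu$ of disjoint cycles is $2$-Lipschitz, and it is at least $J$ under the planted law. Hence Proposition~\ref{prop:mom} gives $\nu\ge(c_\delta-o(1))m/\ln m$ w.h.p. Take a spanning tree containing all but one edge of each of $\nu$ disjoint cycles. Cut it with an integer $b$ such that $b/\ln m\to\infty$ and $b=o(m/K)$. Then restore the missing edge of every cycle that lost no tree edge. The result has at least $m-1+\nu-2m/b$ edges and components of size at most $\delta b$. \hfill$\blacksquare$

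\begin{remark}
The theorem also covers large fixed $K$. Since $\cut_\epsilon(K)$ is concentrated, a diagonal argument shows the following. For each $\eta>0$ and each sufficiently large fixed $K$, w.h.p.\ $\cut_\epsilon(K)$ is within $\eta m/\ln K$ of $n-m-c_\delta m/\ln K$.

If $K$ divides $m$ and $K\le m/\ln^{32}m$, the theorem holds for $\epsilon=0$ as well. List the vertices component by component and divide the list into $K$ equal intervals. This cuts only $O(m/\lambda^3)$ further edges.
\end{remark}

\section{Maximum Parallel Degree}\label{sec:enc}
We now turn to $K$ of order $m/\ln m$, where \eqref{eq:nec} ceases to hold.

\begin{theorem}\label{thm:enc}
Fix $\delta\ge3$, $q\ge3$ and $\epsilon,\eta>0$. Consider $\ens(n,2,\delta)$ with independent uniform nonzero labels from $\mathbb F_q$.
\begin{enumerate}
\item[(a)] For any sequence $K$ with $1\le K\le(c_\delta-\eta)m/\ln m$, the code is $K$ parallel encodable w.h.p.
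\item[(b)] W.h.p., no $K\ge(c_\delta+\eta)m/\ln m$ satisfies \eqref{eq:nec}.
\end{enumerate}
Hence the maximum parallel degree and the largest $K$ satisfying \eqref{eq:nec} are both $(c_\delta+o(1))m/\ln m$ w.h.p.
\end{theorem}

A \emph{cell} is a vertex set that induces a connected graph containing a nonsingular cycle. Extend that cycle to a connected spanning subgraph of the cell with no other cycle, called its \emph{skeleton}. The skeleton has as many edges as vertices. Expanding the determinant along leaves shows that its columns form a nonsingular block.

\begin{proposition}\label{prop:cells}
If $K\ln m/m\to\kappa\in(0,c_\delta)$, then w.h.p.\ $V$ can be partitioned into exactly $K$ cells, each of size at most $(1+o(1))m/K$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:enc}]
Part (b) is Proposition~\ref{prop:low} with $B=\ln^2m$ and $\eta/2$ in place of $\eta$. For (a), we may assume that $K\ln m/m$ converges. If the limit is positive, use Proposition~\ref{prop:cells}. If it is zero, take a partition into $\lfloor c_\delta m/(2\ln m)\rfloor$ cells and distribute them greedily among $K$ parts.
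\end{IEEEproof}

Proposition~\ref{prop:cells} needs more than $K$ disjoint cycles. Every vertex must be attached to a cycle, and not a single cell may be too large. Concentration leaves a small uncovered set over which we have no control. We first develop a way to absorb it.

\subsection{Absorbing Uncovered Vertices}
A walk is \emph{non-backtracking} if it never leaves a vertex through the socket by which it has just arrived. For a socket $\sigma$, let $N_h(\sigma)$ be the set of vertices on the non-backtracking walks of length at most $h$ that start through $\sigma$.

\begin{lemma}\label{lem:sparse}
Let $\lambda\to\infty$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] Every set of $t\le me^{-\lambda}$ vertices spans at most $(1+4\delta/\lambda)t$ edges.
\item[(b)] $|N_h(\sigma)|\ge2^{h-2}$ for all sockets $\sigma$ and all $1\le h\le\sqrt{\ln m}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
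Choosing one socket from each edge, we see that the expected number of $t$-sets spanning at least $j$ edges is at most
\[
\binom mt2^{\delta t}(t/m)^j\le(e2^\delta)^t(t/m)^{j-t}.
\]
A violation of (a) has $j-t\ge(1+4\delta t/\lambda)/2$. The bound is then at most $2^{-t}\sqrt{t/m}$, whose sum over $t$ is $o(1)$.

The same bound shows that w.h.p.\ no set of at most $4\sqrt{\ln m}+1$ vertices spans more edges than vertices. Then the walks in (b) cover a graph with at most one cycle. In such a graph, at most two non-backtracking walks of a given length join two given vertices. At least $2^{h-1}$ walks of length $h$ start through $\sigma$, and (b) follows.
\end{IEEEproof}

\begin{lemma}\label{lem:absorb}
Let $U\subseteq V$, and let $\mathcal P$ partition $V\setminus U$ into connected sets of size at most $b$. Let $h\ge1$ be an integer and $0<\zeta<1/(12h)$. Assume that
\begin{enumerate}
\item[(i)] $N_h(\sigma)\not\subseteq U$ for every socket $\sigma$ at a vertex of $U$;
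\item[(ii)] every set of $t\le(1+\delta b)|U|$ vertices spans at most $(1+\zeta)t$ edges.
\end{enumerate}
Then $U$ can be distributed among the members of $\mathcal P$ so that each stays connected and gains at most $12h(1+\zeta b)$ vertices.
\end{lemma}
\begin{IEEEproof}
Contract each member of $\mathcal P$ to an \emph{outer node}, and keep only the edges that meet $U$. We claim that every nonempty induced subgraph of this graph contains one of the following:
\begin{enumerate}
\item an outer node of degree at most $12(1+\zeta b)$;
\item a vertex of $U$ of degree at most one;
\item a component that is a cycle in $U$;
\item a path on $2h$ vertices of $U$, all of degree two.
\end{enumerate}
Suppose that a subgraph on $U'\subseteq U$ and $k$ outer nodes has $l$ edges and contains none of these. Let $\Sigma>0$ be the degree sum of its nodes of degree at least three, which include all its outer nodes. Then $l-|U'|\ge\Sigma/6$ and $(1+\zeta b)k\le\Sigma/12$. The vertices of degree two lie on $\Sigma/2$ paths, with fewer than $2h$ on each. So $|U'|\le\Sigma/3+(2h-1)\Sigma/2\le h\Sigma$.

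Since $k\le\delta|U'|$, we can apply (ii) to the union of $U'$ and the $k$ members. Each member contains a spanning tree, so
\[
l-|U'|\le\zeta|U'|+(1+\zeta b)k\le\zeta h\Sigma+\Sigma/12<\Sigma/6.
\]
This contradiction proves the claim.

Remove such objects one at a time, always taking the first available type. Direct each edge between two objects towards the one removed earlier. In an object of type 4, direct the two halves towards the middle edge, and leave that edge undirected. The edges within an object of type 3 stay undirected. Every vertex of $U$ now has in-degree at most one, and every outer node has in-degree at most $12(1+\zeta b)$.

Each $u\in U$ had degree at most two when it was removed. As $\delta\ge3$, it has an edge to an earlier object. By (i), a non-backtracking walk of length at most $h$ starts with this edge and reaches an outer node. Stop it at the first such node. This walk follows the directions throughout. Indeed, it cannot enter an object of type 3, it can leave an object of type 2 only towards an earlier object, and it is too short to cross the middle edge of an object of type 4.

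Let every $u\in U$ choose an outgoing edge that decreases its directed distance to the outer nodes. In-degrees in $U$ are at most one. So the chosen edges split $U$ into paths of at most $h$ vertices, each attached to an outer node by its own incoming edge. Add each path to the corresponding member of $\mathcal P$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:cells}}
Put
\[
\Lambda=\ln\ln m,\quad J=\lceil(1+e^{-\Lambda^2/2})K\rceil,\quad\ell=\lfloor\rho^*m/J\rfloor,\quad b=(1+1/\Lambda)m/J.
\]
Both $\ell$ and $b$ have order $\ln m$, and Proposition~\ref{prop:mom} applies with $L=J\ell$.

\subsubsection{Covering almost all vertices}
For a family $\mathcal F$ of at most $J$ disjoint cells of size at most $b$, add $J-|\mathcal F|$ to the number of uncovered vertices. Let $\Psi$ be the minimum of this sum over all such families. It is $(2b+2)$-Lipschitz.

We bound $\Psi$ under the planted law. Fix the placement, let $C$ be its vertex set, and consider the uniform pairing of the unused sockets. Let $r$ be the least integer with $2^r\ge5\Lambda^4$. Each vertex at distance between $1$ and $r$ from $C$ chooses a parent closer to $C$, through its lowest suitable socket. This attaches to each $v\in C$ a tree with at most $\delta^{r+1}=\Lambda^{O(1)}$ vertices. The tree is determined by the ball of radius $2r$ about $v$. By symmetry its mean size is at most $m/L$.

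Exploring these balls about the $\ell$ vertices of one cycle reveals $(\ln m)^{O(1)}$ pairs. If partners are drawn with replacement, each giving a fresh copy of its vertex, the $\ell$ trees become independent and identically distributed. The two explorations can be coupled to agree except with probability $m^{-1+o(1)}$. By Hoeffding's inequality, the cycle and its trees have more than $b$ vertices with probability at most
\[
\exp(-\ell/\Lambda^{O(1)})+m^{-1+o(1)}\le e^{-\Lambda^4}.
\]

Now explore from a vertex outside $C$. Until $C$ is reached, each revealed partner lies in $C$ with probability at least $DL/(\delta m)\ge1/5$. So the vertex is farther than $r$ from $C$ with probability at most $(4/5)^{2^r}+m^{-1+o(1)}\le2e^{-\Lambda^4}$.

Keeping the cells of size at most $b$, we get $\E^{\rm pl}\Psi\le m\Lambda^{O(1)}e^{-\Lambda^4}$. By \eqref{eq:transfer} and Markov's inequality, $\Psi\le me^{-\Lambda^3}$ w.h.p.\ in the original ensemble.

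\subsubsection{Resampling a few edges}
The uncovered set might contain a large ball and so violate condition (i) of Lemma~\ref{lem:absorb}. To prevent this, we generate $G$ in two stages. Draw a labeled pairing $G'$ from the ensemble. Delete each edge independently with probability $p=e^{-\Lambda^2}$ to obtain $G_0$. Then pair the freed sockets uniformly by \emph{new} edges to obtain $G$. The graph $G$ has the law of the ensemble. Given $G$, its edges are new independently with probability $p$.

Choose a family $\mathcal F$ attaining $\Psi(G')$, fix its skeletons, and let $U_0$ be its uncovered set. Call a cell \emph{broken} if an edge of its skeleton is deleted. Cells break independently, each with probability at most $bp$. So w.h.p.\ at most $Jbp\ln m$ cells break, and at least $K$ do not.

In $G'$, each cell is adjacent to at most $\delta b$ others. The expected number of connected sets of $j$ broken cells is therefore at most $m(e\delta b^2p)^j$, which is $o(1)$ for $j=\lceil\ln m\rceil$.

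Discard the broken cells. Then discard further cells until exactly $K$ are \emph{kept}, each time choosing one that is adjacent in $G'$ to no discarded cell. This is possible because $(J-K)(\delta b+1)=o(J)$. Let $U_1$ be the union of the discarded cells. W.h.p.,
\[
|U_0|\le me^{-\Lambda^3},\qquad|U_1|\le b(J-K),
\]
and each component of $G_0[U_1]$ has at most $b\ln m$ vertices. The kept cells are cells of $G$.

The skeletons have at most $m$ edges in total, while $n\ge3m/2$. Hence at least $m/3$ other edges of $G'$ have an end in a kept cell. Their deletions are independent of the choice of the kept cells. So w.h.p.\ the kept cells hold a fraction at least $1/(8\delta)$ of the freed sockets.

Condition on everything except the new pairing. Explore the non-backtracking walks from a socket $\sigma$ in order of length. Until a kept cell is reached, each new edge revealed leads to one with probability at least $1/(8\delta)$. By a union bound, w.h.p.\ the following holds for all $\sigma$ and $h$:
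\begin{equation}\label{eq:new}
\text{if $N_h(\sigma)$ meets no kept cell, its walks use fewer than $\ln^2m$ new edges.}
\end{equation}

Let $h_1=\lceil10\Lambda\rceil$. If $N_{h_1}(\sigma)\subseteq U_1$, then by \eqref{eq:new} this set meets $O(\ln^2m)$ components of $G_0[U_1]$. It would have $O(\ln^4m)$ vertices, contrary to Lemma~\ref{lem:sparse}(b). Thus $N_{h_1}(\sigma)\not\subseteq U_1$ for every $\sigma$.

Let $h_2=\lceil3\Lambda^2\rceil$. By Lemma~\ref{lem:sparse}(b), the walks defining $N_{h_2}(\sigma)$ use at least $e^{2\Lambda^2}$ edges. By the Chernoff bound given $G$, w.h.p.\ at least $e^{\Lambda^2}/2>\ln^2m$ of them are new, for every $\sigma$. By \eqref{eq:new}, every $N_{h_2}(\sigma)$ meets a kept cell.

\subsubsection{Two absorptions}
Apply Lemma~\ref{lem:absorb} in $G$ with $U=U_1$ and $h=h_1$. Let $\mathcal P$ consist of the kept cells and the single vertices of $U_0$. Lemma~\ref{lem:sparse}(a) with $\lambda=\Lambda^2/3$ gives (ii) with $\zeta=12\delta/\Lambda^2$. Each member gains $O(b/\Lambda)$ vertices.

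Let $U_2$ be the union of the members that grew from $U_0$. Then $|U_2|\le b|U_0|$, and $U_2$ meets no kept cell. Apply Lemma~\ref{lem:absorb} again, with $U=U_2$, $h=h_2$, and the $K$ enlarged cells, whose sizes are at most $2b$. This time take $\lambda=\Lambda^3/2$ and $\zeta=8\delta/\Lambda^3$. Each cell again gains $O(b/\Lambda)$ vertices. The $K$ cells now cover $V$, and each has at most $(1+O(1/\Lambda))m/K$ vertices. \hfill$\blacksquare$

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:enc} fails for $q=2$, since the rows of a binary matrix of column weight two sum to zero. It also has no analogue with growing $K$ for column weight $\gamma\ge3$. Indeed, \eqref{eq:nec} forces some part, of size $t$ say, to contain at least $t$ hyperedges. In $\ens(n,\gamma,\delta)$, the expected number of such sets is at most $\binom mt\binom nt(t/m)^{\gamma t}\le(e^2\delta t/m)^t$. The sum over $t\le m/(2e^2\delta)$ is $o(1)$, so w.h.p.\ $K\le2e^2\delta(1+\epsilon)$.
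\end{remark}

\subsection{Numerical Comparison}
For comparison, extend the calculation of \cite{noz16} to a fixed number $K$ of equal parts. Let $H$ be the binary entropy in nats. The average number of partitions leaving a fraction $u$ of the edges uncut has growth rate
\[
\ln K+\frac\delta2\Bigl[H(u)-u\ln K+(1-u)\ln(1-1/K)\Bigr]
\]
per vertex. As $K\to\infty$, its zero corresponds to the cutsize $n-m-(a_\delta+o(1))m/\ln K$, where $a_\delta=\frac\delta2H(2/\delta)$.

Table~\ref{tab} compares $a_\delta$ with the true constant $c_\delta$. For these degrees and large fixed $K$, the zero of the growth rate misses the minimum cutsize by a number of edges linear in $m$. The last row is the coefficient of $m/\ln m$ in the number of cycles of a factor at the threshold of \cite{klw}.

\begin{table}[h]
\centering
\caption{The constant $c_\delta$ and the constants given by earlier methods}\label{tab}
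\begin{tabular}{|l||r|r|r|r|r|r|}\hline
$\delta$&3&4&5&6&7&8\\\hline
First moment, $a_\delta$&0.9548&1.3863&1.6825&1.9095&2.0939&2.2493\\\hline
Theorems \ref{thm:cut} and \ref{thm:enc}, $c_\delta$&0.3466&0.5878&0.7781&0.9365&1.0726&1.1920\\\hline
Cycle factors, $s(1)$&0.1438&0.4055&0.6201&0.7985&0.9506&1.0829\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
For the regular ensemble of column weight two and a fixed positive imbalance ratio, we have found the second-order term of the minimum $K$-way cutsize whenever $K\to\infty$ and $K=o(m/\ln m)$. With random non-binary labels, we have also found the maximum parallel degree, and it asymptotically meets the cutsize condition of \cite{noz16}. This paper does not determine the minimum cutsize for small fixed $K$ or for larger column weights. It also leaves open whether the optimal partitions can be found in polynomial time.

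\begin{thebibliography}{99}
\bibitem{noz15} T.~Nozaki, ``Parallel encoding algorithm for LDPC codes based on block-diagonalization,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{noz16} T.~Nozaki, ``Cutsize distributions of balanced hypergraph bipartitions for random hypergraphs,'' arXiv:1606.01660, 2016.
\bibitem{pfd} C.~Poulliat, M.~Fossorier, and D.~Declercq, ``Design of regular $(2,d_c)$-LDPC codes over GF($q$) using their binary images,'' \emph{IEEE Trans. Commun.}, vol.~56, 2008.
\bibitem{dms} A.~Dembo, A.~Montanari, and S.~Sen, ``Extremal cuts of sparse random graphs,'' \emph{Ann. Probab.}, vol.~45, 2017.
\bibitem{sen} S.~Sen, ``Optimization on sparse random hypergraphs and spin glasses,'' arXiv:1606.02365, 2016.
\bibitem{lm} L.~Lichev and D.~Mitsche, ``On the minimum bisection of random 3-regular graphs,'' arXiv:2009.00598, 2020.
\bibitem{jt} S.~Janson and A.~Thomason, ``Dismantling sparse random graphs,'' \emph{Combin. Probab. Comput.}, vol.~17, 2008.
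\bibitem{kw} B.~Kolesnik and N.~Wormald, ``Lower bounds for the isoperimetric numbers of random regular graphs,'' \emph{SIAM J. Discrete Math.}, vol.~28, 2014.
\bibitem{klw} J.~Kahn, E.~Lubetzky, and N.~Wormald, ``Cycle factors and renewal theory,'' \emph{Comm. Pure Appl. Math.}, vol.~70, 2017; arXiv:1401.2707.
\bibitem{garmo} H.~Garmo, ``The asymptotic distribution of long cycles in random regular graphs,'' \emph{Random Structures Algorithms}, vol.~15, 1999.
\bibitem{mm} E.~Marinari and R.~Monasson, ``Circuits in random graphs: from local trees to global loops,'' arXiv:cond-mat/0407253, 2004.
\bibitem{aco} D.~Achlioptas and A.~Coja-Oghlan, ``Algorithmic barriers from phase transitions,'' in \emph{Proc. IEEE FOCS}, 2008.
\bibitem{frieze} A.~Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol.~81, 1990.
\bibitem{wormald} N.~Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1999.
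\bibitem{bg} S.~Bobkov and F.~G\"otze, ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol.~163, 1999.
\end{thebibliography}

\end{document}
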